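# Least Squares for Monotone Single-Index Models in Growing Dimension: Exact Error and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares estimator (LSE) of a monotone single-index model fits a direction in $\mathbb R^{d+1}$ and a nondecreasing link jointly, with no tuning parameter. Existing theory bounds its index error by $O_p(n^{-1/3})$ in fixed dimension. It does not determine how the error depends on $d$, or whether the LSE is ever optimal. We answer both questions for Gaussian covariates, Gaussian noise and a smooth true link, when $d\to\infty$ and $d\le n/\mathrm{polylog}(n)$. The behavior changes at $d=n^{1/3}$, up to logarithmic factors. Below this threshold, the error divided by $d^{1/3}n^{-4/9}$ converges in probability to a positive constant, so the LSE misses the minimax rate $\sqrt{d/n}$. We identify the constant through the ground state of a spherical spin glass. Above the threshold, the LSE attains the minimax rate with no logarithmic loss. Its risk nevertheless exceeds the information bound by a constant factor, whereas least squares with a curvature constraint attains that bound.

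## 1 Introduction

In a monotone single-index model, the regression function is $\psi(\alpha_0^\top x)$ for an unknown unit vector $\alpha_0$ and an unknown nondecreasing link $\psi$. This structure appears in binary choice and current status regression (Cosslett, 1983; Murphy et al., 1999), and in learning a neuron with unknown activation (Kalai and Sastry, 2009; Kakade et al., 2011). The most direct estimator minimizes the squared error over both unknowns.

Its accuracy has been hard to determine. Balabdaoui, Durot and Jankowski (2019) prove an $O_p(n^{-1/3})$ bound for the index and note that it may not be sharp. When they track the dimension, their bound for the regression function grows at least linearly in it. Balabdaoui and Groeneboom (2020) record that it is unknown whether the LSE reaches the parametric rate. The difficulty is that the fitted link is a step function. It absorbs part of the noise, and the amount absorbed varies roughly with the direction.

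We determine the effect of this roughness in growing dimension. Table 1 compares our results with earlier work. Our contributions are the following.

**Exact Error Below the Threshold.** For $d\to\infty$ with $d\le n^{1/3}/\mathrm{polylog}(n)$, the error is asymptotically a deterministic multiple of $d^{1/3}n^{-4/9}$ (Section 3). This exceeds the minimax rate by a factor of order $(n^{1/3}/d)^{1/6}$.

**Rate Optimality and Inefficiency Above the Threshold.** For $n^{1/3}\mathrm{polylog}(n)\le d\le n/\mathrm{polylog}(n)$, the risk has order $d/n$ and stays a constant factor above the information bound (Section 4). A curvature constraint on the fitted link removes the loss.

*Table 1. Index error of estimators that optimize jointly over a monotone link. The earlier upper bounds allow non-Gaussian designs.*

| Paper | Dimension | Error | Type |
|---|---|---|---|
| Murphy et al. (1999), likelihood | fixed | $n^{-1/3}$ | upper bound |
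| Tanaka (2008) | fixed | $n^{-9/20}$ | conjecture from simulations |
| Balabdaoui, Durot and Jankowski (2019) | fixed | $n^{-1/3}$ | upper bound |
| Theorem 3.2 | growing, below $n^{1/3}$ | $d^{1/3}n^{-4/9}$ | exact constant |
| Theorem 4.1 | above $n^{1/3}$ | $\sqrt{d/n}$ | matching bounds |

### 1.1 Related Work

**Monotone Index Models.** Under Gaussian covariates, linear regression already recovers the direction at rate $\sqrt{d/n}$ (Brillinger, 1983; see Balabdaoui, Durot and Jankowski, 2019, Section 3.2). In fixed dimension, score equations built on isotonic regression give $\sqrt n$-consistent estimators (Groeneboom and Hendrickx, 2018; Balabdaoui and Groeneboom, 2020). These differ from the LSE. Groeneboom and Hendrickx point to a remainder of order $n^{-2/3}$ in the averaged profile likelihood as the obstacle to analyzing its maximizer. We study the least squares counterpart of that remainder.

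**Isotonic Regression and Gaussian Maxima.** Our proofs use the argmax process of Groeneboom (1989), cube-root scaling (Kim and Pollard, 1990), and localization by levels as in Groeneboom et al. (1999). The Bessel description of a Brownian maximum is used as in Asmussen et al. (1995). Our preliminary bound takes a union over orderings, as in Flammarion et al. (2019). The comparison of maxima follows Chatterjee (2005) and Chernozhukov et al. (2013). We evaluate the limiting maximum with the formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Fyodorov and Sommers (2007) studied related random potentials by the replica method.

## 2 Problem Formulation

### 2.1 Monotone Single-Index Model

We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=\psi(U_i)+\varepsilon_i$, where $U_i=\alpha_0^\top X_i$ and $|\alpha_0|=1$. The dimension may depend on $n$. The link and the noise level are fixed.

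**Assumption 2.1 (Design and Noise).** $X_i\sim N(0,\mathrm{Id}_{d+1})$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent, with $\sigma>0$.

**Assumption 2.2 (Link).** The link is twice differentiable, with $0<\psi'\le L$ and $|\psi''|\le L\psi'$.

Assumption 2.2 covers the identity, logistic, tanh and softplus links. Let $\varphi$ be the standard normal density, and put
$$I=\int\psi'^2\varphi,\qquad J=\int(\psi'^2\varphi)^{2/3}.$$
The LSE $\hat\alpha$ is any minimizer over the unit sphere of
$$\mathrm{RSS}(\alpha)=\min_{g\text{ nondecreasing}}\sum_i\big(Y_i-g(\alpha^\top X_i)\big)^2 .$$

Write $\ell=\log n$ and $m=n^{1/3}+d$. We assume throughout that $1\le d\le n/\ell^A$, where $A$ is a sufficiently large numerical constant. The symbol $\lesssim$ hides constants depending on $(\psi,L,\sigma)$. The symbols $\lessapprox$ and $\tilde O$ also hide numerical powers of $\ell$ that do not depend on $A$. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$.

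### 2.2 Risk and Profile Criterion

**Definition 2.3.** The risk of an estimator $\bar\alpha$ is $\mathcal R(\bar\alpha)=\sup_{\alpha_0}\mathbb E|\bar\alpha-\alpha_0|^2$. The efficient linear term and the information bound are
$$\tilde\delta=\frac S{nI},\quad\text{where } S=\sum_i\varepsilon_i\psi'(U_i)(X_i-U_i\alpha_0),\qquad \mathcal R_*=\mathbb E|\tilde\delta|^2=\frac{\sigma^2d}{nI}.$$

**Lemma 2.4.** Every estimator, even one that knows $\psi$, has risk at least $\mathcal R_*/(1+\mathcal R_*)$.

For $\delta\perp\alpha_0$, set $\alpha(\delta)=\sqrt{1-|\delta|^2}\,\alpha_0+\delta$, $V_i^\delta=\alpha(\delta)^\top X_i$ and $\mu_i^\delta=\psi(V_i^\delta)$. Define
$$M(\delta)=\tfrac12|\varepsilon|^2-\tfrac12\mathrm{RSS}(\alpha(\delta)),\qquad D(\delta)=\max_s\big\{\langle\varepsilon,s\rangle-\tfrac12|s|^2\big\}.$$
Here $s$ ranges over the vectors $g(V^\delta)-\mu^\delta$ with $g$ nondecreasing, which we call *feasible*. Thus $D$ measures the noise absorbed by the link.

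A direction is *tie-free* if its $n$ indices are distinct. A small perturbation that breaks ties cannot increase RSS. Every minimizer is therefore a limit of tie-free minimizers, and it suffices to treat those.

**Lemma 2.5.** There is a numerical constant $C_0\ge1$ such that, with $r_0=\ell^{C_0}\sqrt{m/n}$, the following holds w.h.p. Every LSE satisfies $|\hat\alpha-\alpha_0|\le r_0/2$, and uniformly over tie-free $|\delta|\le r_0$,
$$M(\delta)=S^\top\delta-\frac{nI}2|\delta|^2+D(\delta)+\tilde O(\omega),\qquad \omega=\sqrt{dm}\,(m/n)^{1/4}. \tag{1}$$

If $D$ were constant, the leading terms in (1) would be maximized at $\tilde\delta$. The next two sections determine how far $D$ moves the maximizer.

## 3 Least Squares Below the Threshold

### 3.1 Decomposition by Levels

For a level $a$ and a cut $x$, let
$$\Lambda(a,x)=\sum_i(\varepsilon_i+\mu_i^\delta-a)\big(\mathbf 1\{V_i^\delta>x\}-\mathbf 1\{\mu_i^\delta>a\}\big).$$
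Integrating over $a$ along the level sets of $g$ gives $\langle\varepsilon,s\rangle-|s|^2/2$. The level sets of the isotonic fit maximize all the functions $\Lambda(a,\cdot)$ simultaneously (Barlow et al., 1972). Hence
$$D(\delta)=\int\max_x\Lambda(a,x)\,da. \tag{2}$$

Each integrand is approximately the maximum of Brownian motion minus a parabola. To describe two nearby directions together, let $\Xi$ be Gaussian white noise on $\mathbb R^2$ with intensity $\nu=dv\,\varphi(z)dz$. For $\theta\in[0,1]$, put
$$W_\theta(s)=\Xi\big(\mathbf 1\{v+\theta z\le s\}-\mathbf 1\{v\le0\}\big),\qquad R_\theta(y)=\max_s\big\{W_\theta(s)-\tfrac12(s-y)^2\big\}.$$
Let $\tau(y)$ be the maximizer for $\theta=0$, and let $\Delta_\theta(y)=\theta^{-1/2}(R_\theta(y)-R_0(y))$. Projecting onto functions of $v$ gives
$$W_\theta(s)=\int W_0(s+\theta z)\varphi(z)\,dz+\sqrt\theta\,H(s/\theta). \tag{3}$$
The process $H$ is continuous, stationary, Gaussian and independent of $W_0$. Its law does not depend on $\theta$, its variance is positive, and its covariance vanishes at infinity.

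Let $Q$ be an independent two-sided Bessel process of dimension three, and define
$$\chi=\sup_s\Big\{H(s)-\int Q(s+z)\varphi(z)\,dz\Big\},\qquad \kappa=\mathbb E\chi^2\cdot\int\mathbb P\big(\tau(y)=\tau(0)\big)\,dy .$$

**Lemma 3.1.** The universal constant $\kappa$ lies in $(0,\infty)$. The covariance $C_\theta(y)=\mathbb E\,\Delta_\theta(0)\Delta_\theta(y)$ satisfies $|C_\theta(y)|\lesssim(1+y^2)^{-1}$, and $\int C_\theta(y)\,dy\to\kappa$ as $\theta\downarrow0$.

### 3.2 Asymptotic Analysis

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold, $d\to\infty$, and $d\le n^{1/3}/\ell^A$. Then
$$\frac{|\hat\alpha-\alpha_0|}{d^{1/3}(\sigma^2/n)^{4/9}}\ \xrightarrow{p}\ \Big(\frac{27}{32}\Big)^{1/6}\Big(\frac{\kappa J}{I^2}\Big)^{1/3}.$$
Moreover, $|\hat\alpha-\alpha_0|\lessapprox d^{1/3}n^{-4/9}$ w.h.p.

The dimension may grow arbitrarily slowly. Informally, Lemma 3.1 makes increments of $D$ over distance $t$ have variance of order $n^{2/3}t$. Searching a ball of radius $t$ then gains about $n^{1/3}\sqrt{dt}$ and costs $nt^2$. These balance at $t=d^{1/3}n^{-4/9}$. The maximum over the ball concentrates as $d\to\infty$, which is why the limit is deterministic.

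## 4 Least Squares Above the Threshold

### 4.1 Staircase Links

At $d=n^{1/3}$, the error in Theorem 3.2 reaches the step width $n^{-1/3}$ of the isotonic fit. Beyond this point, the noise absorbed in any one direction is much smaller than $d$, so one might expect the LSE to become efficient.

The search over directions prevents this. Replace $\psi$ by a staircase with steps of width $h$. This costs about $nh^2$, but directions at distance $h$ now give substantially different fitted vectors. Choosing among $2^d$ such directions gains about $h\sqrt{nd}$. When $h$ is a small multiple of $\sqrt{d/n}$, the net gain has order $d$, the same order as the efficient part of (1).

### 4.2 Statistical Performance Guarantee

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold and $n^{1/3}\ell^A\le d\le n/\ell^A$. There are constants $c,C>0$ such that w.h.p.
$$c\sqrt{d/n}\le|\hat\alpha-\alpha_0-\tilde\delta|\le C\sqrt{d/n}.$$
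For all large $n$, $(1+c)\mathcal R_*\le\mathcal R(\hat\alpha)\le C\mathcal R_*$.

The next result shows that the information bound is attainable in this range without knowing the link.

**Theorem 4.2.** Under the same conditions, let $(\check\alpha,\check g)$ minimize the squared error, up to an additive constant, over unit vectors and nondecreasing links with $L^2$-Lipschitz derivative. Then $\mathcal R(\check\alpha)=(1+o(1))\mathcal R_*$.

Lemmas 2.4 and 2.5 cover the logarithmic window between Theorems 3.2 and 4.1. Thus, whenever $d\to\infty$ and $d\le n/\ell^A$,
$$\mathcal R(\hat\alpha)^{1/2}=\tilde\Theta\big(\sqrt{d/n}+d^{1/3}n^{-4/9}\big).$$

## 5 Conclusion

Joint least squares over a monotone link is rate-suboptimal below dimension $n^{1/3}$, and rate-optimal but inefficient above it. Our results are for Gaussian covariates and noise. They leave open the exact efficiency loss above the threshold and the logarithmic factors inside the critical window.

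## A Proof of Results in Section 2

In all proofs we take $\sigma=1$, by dividing $Y$ by $\sigma$, and take $n$ large. Except when computing risks, we condition on a design satisfying properties (D1)–(D4) of Lemma D.1. We use that $|\varepsilon|\le2\sqrt n$ and $\max_i|\varepsilon_i|\lesssim\sqrt\ell$ w.h.p.

*Proof of Lemma 2.4.* Apply a Haar orthogonal matrix to the covariates, run the estimator, and transform back. The resulting estimator $\bar\alpha$ is equivariant, and its constant risk $\bar{\mathcal R}$ is at most the original risk.

Equivariance gives $\mathbb E_\alpha\bar\alpha=k\alpha$ for a scalar $k$. Differentiating along an orthonormal basis of $\alpha_0^\perp$ gives $\mathbb E\,\bar\delta^\top S=kd$, where $\bar\delta$ is the projection of $\bar\alpha$ onto $\alpha_0^\perp$. Cauchy–Schwarz and Jensen's inequality then give
$$\bar{\mathcal R}\ge k^2\mathcal R_*+(1-k)^2\ge\mathcal R_*/(1+\mathcal R_*).$$

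For later use, suppose $\bar\alpha$ has unit length, so that $2k-1=1-\bar{\mathcal R}$. Since $\mathbb E|\bar\delta|^2=\mathbb E|\bar\delta-\tilde\delta|^2+(2k-1)\mathcal R_*$, we obtain
$$(1+\mathcal R_*)\bar{\mathcal R}\ge\mathcal R_*+\mathbb E|\bar\delta-\tilde\delta|^2. \tag{4}$$
∎

*Proof of Lemma 2.5.* Identify a link $g$ with its vector of fitted values. Put $\mathcal L(\alpha,g)=\langle\varepsilon,g-\mu^0\rangle-\frac12|g-\mu^0|^2$, so that $M=\max_g\mathcal L$.

**Step 1: Prediction Error.** The $\binom n2$ hyperplanes on which ties occur give $e^{O(d\ell)}$ orderings of the sample. Fix one, with its cone $K$ of monotone vectors, and fix $t\ge1$. If $K$ has a point within $t$ of $\mu^0$, clip that point to the range of $\mu^0$ and use it as $\mu$ in Lemma D.2. This gives
$$\mathbb E\sup\{|\langle\varepsilon,g-\mu^0\rangle|:g\in K,\ |g-\mu^0|\le t\}\lessapprox n^{1/6}t+n^{1/3}.$$
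Apply Gaussian concentration and a union bound over orderings and dyadic $t$. W.h.p., for all $\alpha$ and $g$ with $|g-\mu^0|\le n$,
$$|\langle\varepsilon,g-\mu^0\rangle|\lessapprox\sqrt m\,|g-\mu^0|+m. \tag{5}$$
If $\mathcal L(\alpha,g)\ge-m$, then $|g-\mu^0|\le n$ by Cauchy–Schwarz, and (5) gives $|g-\mu^0|\lessapprox\sqrt m$.

**Step 2: Index Error.** Clip both $g$ and $\psi$ to $[\psi(-\ell),\psi(\ell)]$. This does not increase $|g-\mu^0|$. A bounded monotone function is a constant plus an integral of indicators of half-lines. Hence (14) and (D2) give
$$\Big|\frac1n\sum_ig(\alpha^\top X_i)X_i-k(g)\alpha\Big|\lessapprox\sqrt{d/n},\qquad k(g)=\int ug(u)\varphi(u)\,du\ge0 .$$
The same holds for the clipped $\psi$ at $\alpha_0$, whose coefficient tends to $\int\psi'\varphi>0$. Subtracting and using (D2) yields $|\alpha-\alpha_0|\lessapprox\sqrt{m/n}$ whenever $\mathcal L\ge-m$. This fixes $C_0$.

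**Step 3: Linearization.** Split the ball $|\delta|\le r_0$ into pieces of diameter $n^{-2}$, and subdivide by ordering. Choose one tie-free point in each nonempty part, and add $0$. This gives a design-dependent set $\mathcal N$ with $\log|\mathcal N|\lesssim d\ell$.

Since $D(\delta)=\frac12|\varepsilon|^2-\frac12\mathrm{dist}^2(\mu^\delta+\varepsilon,K)$, the function $D$ varies by $O(1/n)$ on each part. The function $M$ is constant on each part. From now on, we use $\mathcal N$ for union bounds over $\delta$.

Define $\mathbf G:\alpha_0^\perp\to\mathbb R^n$ by $(\mathbf G\delta)_i=\psi'(U_i)\delta^\top X_i$, so that $S=\mathbf G^\top\varepsilon$. Write $\mu^\delta-\mu^0=\mathbf G\delta+\varrho_\delta$. Use Taylor's theorem where $|\delta^\top X_i|\le\ell|\delta|$, and the Lipschitz bound and (D2) elsewhere. This gives $|\varrho_\delta|\lessapprox\sqrt n\,r_0^2+\sqrt d\,r_0\lessapprox m/\sqrt n$. A union bound then gives $|\langle\varepsilon,\varrho_\delta\rangle|\lessapprox m^{3/2}/\sqrt n$.

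**Step 4: Orthogonality.** We claim that if $s$ is feasible at $\delta$, $|s|\lessapprox\sqrt m$, $\zeta\perp\alpha_0$ and $|\zeta|\lessapprox\sqrt{m/n}$, then
$$|\langle\mathbf G\zeta,s\rangle|\lessapprox\omega. \tag{6}$$
Write $\zeta=(\zeta^\top\delta)\alpha(\delta)+k\beta$, where $\beta\perp\alpha(\delta)$ is a unit vector and $|k|\le|\zeta|$. Put $z_i=\psi'(V_i^\delta)\,\overline{\beta^\top X_i}\,\mathbf 1\{|V_i^\delta|\le\ell\}$, where the bar denotes clipping to $[-\ell,\ell]$.

Separate the observations at which one of the projections on $\alpha(\delta)$, $\beta$ or $\delta/|\delta|$ exceeds $\ell$ in absolute value. Then (D2) gives $|\mathbf G\zeta-kz|\lessapprox|\zeta|(\sqrt n\,r_0+\sqrt d)\lessapprox m/\sqrt n$.

The variable $\beta^\top X$ is symmetric and independent of $\alpha(\delta)^\top X$. By (14) and summation by parts, a sum of $j$ consecutive $z_i$, in the order of $V^\delta$, is $\tilde O(\min\{\sqrt{dj}+d,\,j\})=\tilde O(\sqrt{dj})$. Apply Lemma D.2 to the observations with $|V_i^\delta|\le\ell$, taking $q=\lceil\sqrt{n/m}\rceil$. It gives $|\langle z,s\rangle|\lessapprox\sqrt d\,(nm)^{1/4}$. Since $m^{3/2}/\sqrt n\lesssim\omega$, (6) follows.

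Expanding the square and using (D3), we obtain for feasible $|s|\lessapprox\sqrt m$
$$\mathcal L=S^\top\delta-\frac{nI}2|\delta|^2+\langle\varepsilon,s\rangle-\frac12|s|^2+\tilde O(\omega). \tag{7}$$
By (5) and $|\mu^\delta-\mu^0|\lessapprox\sqrt m$, the maximizers defining $M$ and $D$ both have $|s|\lessapprox\sqrt m$. Maximizing (7) proves (1). ∎

## B Proof of Results in Section 3

Put $r=d^{1/3}n^{-4/9}$ and $\mathcal E=nr^2=d^{2/3}n^{1/9}$. Then $d/\mathcal E\le\ell^{-A/3}$, so errors of size $\tilde O(d)$ are negligible relative to $\mathcal E$.

Define $u_*>0$ by $n\varphi(u_*)=d^2n^{1/4}$. For $|u|\le u_*$, set
$$\lambda=\psi'(u),\quad N=n\varphi(u),\quad b_0=(N\lambda^2)^{-1/3},\quad b=\ell^{C_0+3}b_0,\quad e=Nb^2+\sqrt{dNb}.$$
Assumption 2.2 gives $\lambda\ge n^{-o(1)}$. Hence $\ell r_0\ll b\le d^{-2/3}n^{-1/12+o(1)}$. The quantities $N,\lambda,b$ vary by factors $1+\tilde O(b)$ over distances $O(b)$. By (D1), every interval $E$ within $O(b)$ of $u$ satisfies
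$$\#\{V_i^\delta\in E\}=N|E|+\tilde O(e),\qquad d\le e\le n^{-1/13}Nb,\qquad \lambda^2be\lessapprox\sqrt d. \tag{8}$$

Call $i$ *retained* at $\delta$ if $|V_i^\delta-U_i|\le2\ell r_0$. By (D2), all but $O(d)$ observations are retained. For integers $|j|\le Nb$, choose a cut $x_j$ such that the signed number of retained indices between $u$ and $x_j$ is $j$. Define
$$w_j=\sum_{i\text{ retained}}\varepsilon_i\big(\mathbf 1\{V_i^\delta>x_j\}-\mathbf 1\{U_i>u\}\big),$$
$$R(u,\delta)=\max_{|j|\le Nb}\Big\{w_j-\frac{\lambda j^2}{2N}\Big\},\qquad \tilde D(\delta)=\int_{-u_*}^{u_*}\lambda R(u,\delta)\,du .$$
The sequence $w_j-w_0$ is a standard two-sided Gaussian walk, and $\mathbb Ew_0=0$. Therefore $\mathbb ER(u,\delta)$ does not depend on $\delta$. Also, $R(u,\delta)$ depends only on the noise at observations with $|U_i-u|\le3b$.

Partition $[-u_*,u_*]$ into consecutive cells $\mathcal C_k$ whose lengths $b_k$ lie between half and twice the local value of $b$. Set
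$$\xi_k(\delta)=\int_{\mathcal C_k}\lambda\big(R(u,\delta)-R(u,0)\big)\,du .$$
These processes are centered. They use disjoint noise variables when their indices differ by more than $20$.

*Proof of Theorem 3.2.* We use Lemmas B.1–B.3 below.

**Step 1: Reduction to a Net.** Put $\mathbb D(h)=\mathcal E^{-1}\sum_k\xi_k(rh)$. Combine (1), Lemma B.1 and $|S|\lessapprox\sqrt{nd}$. W.h.p., for $rh\in\mathcal N$,
$$\frac{M(rh)-M(0)}{\mathcal E}=\mathbb D(h)-\frac I2|h|^2+(1+|h|)\,\tilde O\big(\sqrt{d/\mathcal E}+n^{-1/36}\big). \tag{9}$$
Lemma B.2 gives $|\mathbb D(h)-\mathbb D(h')|\le\ell^{B-1}\sqrt{|h-h'|}+o(1)$ for a numerical $B\ge2$. Every maximizer therefore has $|h|\le\ell^B/2$. This proves the last assertion of the theorem.

Let $T\ni0$ be a maximal $\ell^{-2B}$-separated subset of $\{h\in\mathcal N/r:|h|\le\ell^B\}$. Moving to the nearest point of $T$ changes (9) by $o(1)$. For large $A$, the remainder in (9) is also $o(1)$ on this ball.

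**Step 2: Gaussian Comparison.** Let $\varsigma_k$ be the bound from Lemma B.2 on the sub-Gaussian norms of $\xi_k(rh)$, $h\in T$. Then $\varsigma:=\max_k\varsigma_k\lessapprox1$ and $\sum_k\varsigma_k^2\lessapprox n^{2/3}r=\mathcal E^2/d$.

Clip $\xi_k$ at $\pm\ell\varsigma_k$ and recenter it. Means and covariances change by less than any power of $1/n$. Each overshoot $o_k=(|\xi_k|-\ell\varsigma_k)_+$ satisfies $\mathbb Ee^{o_k/\varsigma}\le1+n^{-2}$. Split the cells into $21$ classes of independent variables, and apply Markov's inequality and a union bound. The total overshoot is $\tilde O(d)$ uniformly on $T$, w.h.p.

Apply Lemma D.3 to the clipped vectors divided by $\mathcal E$, with $\beta=d\ell^2$. Its error is $O(1/\ell)+\tilde O(d/\mathcal E)=o(1)$. When studying the maximum of $\mathbb D(h)-I|h|^2/2$ over any subset of $T$, we may thus replace $\mathbb D$ by a centered Gaussian process $\Gamma$. Here $\Gamma(0)=0$ and, by Lemma B.3,
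$$\mathbb E(\Gamma(h)-\Gamma(h'))^2=(1+o(1))\frac{\kappa J}d|h-h'|$$
uniformly on $T$.

**Step 3: The Optimal Radius.** Let $\Gamma^*(\rho)=\max\{\Gamma(h):h\in T,\ |h|\le\rho\}$. The Sudakov–Fernique inequality, Lemma D.4 and Gaussian concentration give, for each fixed $\rho$,
$$\Gamma^*(\rho)\xrightarrow{p}c_*\sqrt{\kappa J\rho},\qquad c_*=(27/2)^{1/4}.$$
They also give $\mathbb P(\Gamma^*(2^{k+1})>I4^k/2)\le e^{-cd8^k}$ for all large $k$. We may therefore restrict attention to bounded radii.

The function $c_*\sqrt{\kappa J\rho}-I\rho^2/2$ has the unique maximizer
$$\rho_*=\Big(\frac{c_*^2\kappa J}{4I^2}\Big)^{1/3}=\Big(\frac{27}{32}\Big)^{1/6}\Big(\frac{\kappa J}{I^2}\Big)^{1/3}.$$
The penalized maximum over $T$ is at least $\Gamma^*(\rho_*)-I\rho_*^2/2$. Over a shell $\rho_1\le|h|\le\rho_2$, it is at most $\Gamma^*(\rho_2)-I\rho_1^2/2$.

Cover the bounded radii at distance at least $\eta$ from $\rho_*$ by finitely many sufficiently thin shells. With probability tending to one, their maxima fall short of the overall maximum by a fixed amount. Hence $|\hat\alpha-\alpha_0|/r\to\rho_*$ in probability. Replacing $\psi$ by $\psi/\sigma$ gives the factor $\sigma^{8/9}$. ∎

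**Lemma B.1.** W.h.p., for all $\delta\in\mathcal N$,
$$|D(\delta)-\tilde D(\delta)|\lessapprox d+d^{2/3}n^{1/12}+\sqrt{nd}\,|\delta|.$$

*Proof.* Fix $\delta$. Define $\bar D\le D$ by restricting (2) to levels $a=\psi(u)$ with $|u|\le u_*$, and to cuts separated from $u$ by at most $Nb$ retained indices. By (8), this window contains $[u-b/2,u+b/2]$ and lies in $[u-2b,u+2b]$.

**Step 1: Typical Noise.** Let $\mathcal A$ be the set of noise vectors for which every sum of $j$ consecutive coordinates, in the order of $V^\delta$, has absolute value at most $C\sqrt{\ell j}$. For a suitable $C$, $\mathbb P(\mathcal A)\ge1/2$.

Take $\varepsilon^0\in\mathcal A$. A cut with $|x-u|>b/2$ passes $j\gtrsim Nb$ observations. By (8), at least $j/3$ of them have $|\mu_i^\delta-a|\gtrsim\lambda b$. Thus $\Lambda(a,x)\le C\sqrt{\ell j}-c\lambda bj<0$, while $\Lambda(a,u)=0$. All maximizing cuts lie within $b/2$ of $u$.

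Let $\hat s$ be the maximizer in $D$ at $\varepsilon^0$. Let $s^{\rm out}$ be its part coming from the omitted levels:
$$s_i^{\rm out}=\int_{a\notin[\psi(-u_*),\psi(u_*)]}\big(\mathbf 1\{\mu_i^\delta+\hat s_i>a\}-\mathbf 1\{\mu_i^\delta>a\}\big)\,da .$$
This vector is feasible. By the localization at $\pm u_*$ and (D1), it is supported on two end segments with $n_T\lesssim d^2n^{1/4}$ observations in total.

The omitted levels crossed by observation $i$ have measure $|s_i^{\rm out}|$ and lie on one side of $\mu_i^\delta$. Therefore
$$0\le(D-\bar D)(\varepsilon^0)\le\langle\varepsilon^0,s^{\rm out}\rangle-\tfrac12|s^{\rm out}|^2 .$$
In this regime, (D2) gives $\max_i|V_i^\delta|\lesssim\sqrt\ell$. Lemma D.2 then shows that $(D-\bar D)(\varepsilon^0)$ and $|s^{\rm out}|^2$ are both $\tilde O(d^{2/3}n^{1/12})$.

**Step 2: Uniformity.** As a function of the noise, $D$ is the conjugate of a 1-strongly convex function. Its gradient is therefore 1-Lipschitz, and equals $\hat s$ at $\varepsilon^0$. The function $\bar D$ is convex, with subgradient $\hat s-s^{\rm out}$ at $\varepsilon^0$. Consequently,
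$$0\le(D-\bar D)(\varepsilon)\le(D-\bar D)(\varepsilon^0)+|s^{\rm out}||\varepsilon-\varepsilon^0|+\tfrac12|\varepsilon-\varepsilon^0|^2 .$$
Gaussian isoperimetry gives $\mathrm{dist}^2(\varepsilon,\mathcal A)\lesssim d\ell$ simultaneously for all $\delta\in\mathcal N$, w.h.p. Hence $D-\bar D\lessapprox d^{2/3}n^{1/12}+d$.

**Step 3: Drift.** Consider a cut $x$ in the window with signed retained count $j$. By (8), the sum of $|\mu_i^\delta-a|$ between $u$ and $x$ equals $\lambda N(x-u)^2/2+\tilde O(\lambda be)$. So does $\lambda j^2/(2N)$. The noise at unretained observations contributes $\tilde O(d)$. Integrating gives
$$\bar D=\tilde D-\int\lambda w_0\,du+\tilde O(d).$$
The last integral is a centered Gaussian variable with variance at most $|\mu^\delta-\mu^0|^2\lesssim n|\delta|^2$. A union bound finishes the proof. ∎

**Lemma B.2.** For $\delta,\delta'\in\mathcal N$ at distance $t$, the squared sub-Gaussian norm of $\xi_k(\delta)-\xi_k(\delta')$ is $\tilde O(t/b_k+b_k\sqrt d)$. Each of these bounds is $\tilde O(1)$, and their sum is $\tilde O(n^{2/3}t+\sqrt d)$. W.h.p., for all such pairs,
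$$|\tilde D(\delta)-\tilde D(\delta')|\lessapprox n^{1/3}\sqrt{dt}+d .$$

*Proof.* By (8), the cuts $x_j$ for $\delta$ and $\delta'$ differ by $\tilde O(e/N)$. By (15), the two sums $w_j$ differ in $\tilde O(Nt+e)$ terms. Maximizing over at most $n$ values of $j$, the squared sub-Gaussian norm of $R(u,\delta)-R(u,\delta')$ is $\tilde O(Nt+e)$.

Integration over a cell multiplies this by $O(\lambda^2b^2)$, and (8) gives the stated bound. For the sum, use $\sum_k1/b_k\lesssim\int b_0^{-2}du\le n^{2/3}J$. Apply the sub-Gaussian tail bound within each of the $21$ independent classes, and take a union bound over pairs. ∎

**Lemma B.3.** Uniformly over $\delta,\delta'\in\mathcal N$ with $r\ell^{-2B}\le t=|\delta-\delta'|\le2r\ell^B$,
$$\mathrm{Var}\big(\tilde D(\delta)-\tilde D(\delta')\big)=(1+o(1))\,\kappa Jn^{2/3}t .$$

*Proof.* By the cell bounds in Lemma B.2, the levels with $\varphi(u)<\exp(-\sqrt\ell)$ contribute variance $o(n^{2/3}t)$. Fix any other $u$. Then
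$$b_0=n^{-1/3+o(1)},\qquad Nt=d^{1/3}n^{5/9+o(1)},\qquad e=\sqrt d\,n^{1/3+o(1)} .$$
Only levels $u'=u+b_0y$ with $|u'-u|\le8b$ can be correlated with $u$.

Write $\alpha(\delta')=\alpha(\delta)\cos t'+\beta\sin t'$ with a unit vector $\beta\perp\alpha(\delta)$. Then $t'=t(1+O(r_0))$. Use the coordinates
$$v_i=(V_i^\delta-u)/b_0,\qquad z_i=\beta^\top X_i,\qquad \theta=\tan t'/b_0 .$$
We have $\theta=d^{1/3}n^{-1/9+o(1)}$, and $\theta\lesssim n^{1/3}t\to0$ uniformly. Cuts for $\delta$ are lines $v=s$, and cuts for $\delta'$ are lines $v+\theta z=s$.

Put $\eta=n^{-1/100}$. Tile the box $|v|\le20b/b_0$, $|z|\le\ell$ by rectangles with sides $\theta\eta$ and $\eta$, aligned with $v=0$. If a rectangle $E$ contains $n_E>0$ observations, couple the noise with $\Xi$ by
$$n_E^{-1/2}\sum_{i\in E}\varepsilon_i=-\nu(E)^{-1/2}\,\Xi(E).$$

At level $u'$, subtract $\sum_i\varepsilon_i(\mathbf 1\{V_i^\delta>u\}-\mathbf 1\{U_i>u'\})$ from both sequences $w_j$. This does not change the difference of their maxima. Compare the resulting sequences with $\sqrt{Nb_0}\,W_0(s_j)$ and $\sqrt{Nb_0}\,W_\theta(s_j)$, where $s_j=y+j/(Nb_0)$. Each discrepancy is a sum of centered Gaussian terms of three kinds.

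1. Moving the cut to $s_j$, restoring unretained observations and removing $|z|>\ell$ contribute variance $\tilde O(e)$, by (8) and (D2).
2. Rectangles meeting the cut lie in a strip of $\nu$-measure $O(\theta\eta)$. By (D1), they contribute variance $O(\eta Nt+d\ell)$.
3. Complete rectangles contribute variance at most $\sum_E(\sqrt{n_E}-\sqrt{Nb_0\nu(E)})^2$. The population count of $E$ is $Nb_0\nu(E)(1+\tilde O(b))$, so (D1) bounds this sum by $\tilde O(d\theta^{-1}\eta^{-2}+Nb^3)$.

Since $d\le n^{1/3}$, each variance is at most $n^{-1/200}Nt$. Maximizing over $j$ costs a factor $O(\sqrt\ell)$ in $L_2$.

The penalty at $u'$ equals $\sqrt{Nb_0}\,(s_j-y)^2/2$ up to $n^{o(1)}$. Filling in the grid changes the Brownian maxima by $n^{o(1)}$ in $L_2$. Removing the window has a superpolynomially small effect, because $\mathbb P(|\tau(0)|>x)\lesssim \exp(-cx^3)$.

It follows that, for some $c>0$, the covariance of $R(\cdot,\delta')-R(\cdot,\delta)$ at $u$ and $u'$ is $Nt\,(C_\theta(y)+O(n^{-c}))$. The range of $y$ is polylogarithmic and tends to infinity. Integrating and applying Lemma 3.1 gives total variance
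$$(1+o(1))\,\kappa t\int\lambda^2Nb_0\,du=(1+o(1))\,\kappa Jn^{2/3}t .$$
∎

*Proof of Lemma 3.1.* Write $F_y(s)=W_0(s)-(s-y)^2/2$. We use three classical facts.

- For each $y$, $\tau(y)$ is almost surely unique, and $\mathbb P(|\tau(y)-y|>x)\lesssim e^{-cx^3}$. The process $\tau$ has finitely many jumps on bounded intervals and is constant between them (Groeneboom, 1989).
- Given the location of the maximum of Brownian motion on an interval, the drops from the maximum on its two sides are independent Brownian meanders (Denisov, 1984).
- A meander of length $T$ has density $\sqrt{\pi T/2}/Q(T)$ with respect to the Bessel process (Imhof, 1984). This density is square integrable.

**Step 1: Moments.** Write $\tau=\tau(0)$. We first show that $\|W_0(\tau+s)-W_0(\tau)\|_p\le C_p\sqrt{|s|}$. Split according to $\tau\in[k,k+1]$.

For $|s|\le1$, remove the drift on $[k-1,k+2]$ by the Cameron–Martin formula. Its density has fixed moments bounded by $e^{C(1+k^2)}$. Hölder's inequality and the three facts bound the contribution of $k$ by $C_pe^{Ck^2-c|k|^3}\sqrt{|s|}$, which is summable. For $|s|>1$, use Hölder's inequality and the ordinary Brownian maximal inequality.

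By (3) and the independence of $H$, the lower bound $\Delta_\theta(0)\ge\theta^{-1/2}(W_\theta(\tau)-W_0(\tau))$ is bounded in every $L_p$, uniformly in $\theta$. The map $(v,z)\mapsto(v+\theta z,-z)$ preserves $\nu$. It exchanges $W_0$ and $W_\theta$ up to a common additive variable, so $\Delta_\theta(0)$ is symmetric. Thus $\Delta_\theta(y)$ is centered and uniformly bounded in every $L_p$.

**Step 2: Decay.** Let $|y|\ge8$. For $y'\in\{0,y\}$, modify $\Delta_\theta(y')$ by restricting the maxima to $|s-y'|\le|y|/4$, restricting $\Xi$ to $|v-y'|<|y|/2$, and clipping the result at $\pm|y|$. The two modified variables are independent.

The restriction of the maxima matters with probability $O(e^{-c|y|^3})$. By the maximal inequality, restricting $\Xi$ changes $W_\theta(s)-W_0(y')$ on the window by $O(\sqrt\theta\,e^{-c|y|})$ in $L_2$. By Step 1, clipping costs $O(y^{-2})$ in $L_2$. Hence $|C_\theta(y)|\lesssim y^{-2}$. Step 1 also covers $|y|<8$.

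**Step 3: Local Limit.** Put $Q_y^\theta(s)=\theta^{-1/2}(F_y(\tau(y))-F_y(\tau(y)+\theta s))\ge0$. By (3),
$$\Delta_\theta(y)=\sup_s\Big\{H(\tau(y)/\theta+s)-\int Q_y^\theta(s+z)\varphi(z)\,dz\Big\}+O(\theta^{3/2}). \tag{10}$$

The Bessel process is scale invariant and has a trivial germ $\sigma$-field. By reverse martingale convergence, its rescalings therefore converge to the Bessel law under any absolutely continuous change of measure. The same is true for several independent copies.

Partition $\{\tau(0)\ne\tau(y)\}$ into countably many events on which the two maximizers lie in fixed disjoint intervals, a fixed distance from the endpoints. On each event, the joint law of the two local drops is absolutely continuous with respect to two independent copies of $Q$. This follows from Cameron–Martin, independence of increments and the meander facts.

Conditionally on $\tau(0)\ne\tau(y)$, the pair $(Q_0^\theta,Q_y^\theta)$ thus converges locally uniformly in law to two independent copies of $Q$. The two shifts of $H$ in (10) also become independent. Conditionally on $\tau(0)=\tau(y)$, the same argument gives one common copy of each process.

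We must check that the supremum in (10) localizes. We claim that
$$\lim_{K\to\infty}\liminf_{\theta\downarrow0}\mathbb P\big(Q_y^\theta(s)\ge|s|^{1/4}\text{ for all }|s|\ge K\big)=1 .$$
For $|\theta s|\le1$, this follows from absolute continuity, scaling, and the fact that $Q(s)\ge|s|^{1/4}$ for all large $|s|$ almost surely. For $|\theta s|>1$, uniqueness of the maximum and parabolic decay give $Q_y^\theta(s)\ge c'\theta^{-1/4}|s|^{1/4}$ with a random $c'>0$.

Also, $\sup_s|H(s)|/(1+|s|)^{1/8}$ is almost surely finite, and Step 1 controls the tails of the $z$-integral. So $(\Delta_\theta(0),\Delta_\theta(y))$ converges to two identical copies of $\chi$ when the maximizers agree, and to two independent copies otherwise.

Uniform integrability gives $\mathbb E\chi=0$ and $C_\theta(y)\to\mathbb E\chi^2\,\mathbb P(\tau(y)=\tau(0))$. Step 2 permits integration in $y$. The variable $\chi$ is unbounded above, since $\chi\ge H(0)-\int Q\varphi$. The integral of the probabilities is positive because $\tau$ is a step function. Hence $0<\kappa<\infty$. ∎

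## C Proof of Results in Section 4

In this appendix, $r=\sqrt{d/n}$. For large $A$, terms of size $\tilde O(dr^{1/24}+n^{1/6}\sqrt d)$ are $o(d)$.

*Proof of Theorem 4.1.*

**Step 1: Decoupling.** Let $\Pi$ project onto the range of $\mathbf G$, and let $\varepsilon''$ be an independent copy of $\varepsilon$. The vector $\varepsilon'=\varepsilon-\Pi\varepsilon+\Pi\varepsilon''$ is standard Gaussian and independent of $S$.

W.h.p., $|\tilde\delta|\lesssim r$ and $\varepsilon-\varepsilon'=\mathbf G\zeta$ with $|\zeta|\lesssim r$. Let $D'$ denote $D$ computed from $\varepsilon'$. Applying (5) to $\varepsilon'$ and using (6), we may rewrite (1) as
$$M(\delta)=\frac{nI}2|\tilde\delta|^2-\frac{nI}2|\delta-\tilde\delta|^2+D'(\delta)+o(d). \tag{11}$$
We now condition on $\tilde\delta$ as well.

**Step 2: Gain from a Staircase.** Let $h=\rho r$ for a small constant $\rho$. Take $g(v)=\psi(h\lfloor v/h\rfloor)$ on $[0,1)$ and $g=\psi$ elsewhere. Then $g$ is nondecreasing, and $s=g-\psi$ satisfies $|s(V^\delta)|^2\le L^2\rho^2d$.

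Choose $2^d$ tie-free points within $h$ of $\tilde\delta$ at mutual distance at least $h/3$. Let $V,V'$ be the indices for two of them. Put $\lambda_0=\min_{[0,1]}\psi'$ and $\eta=\lambda_0/(4L)$. For each integer $k$ with $0<kh<1$, the set
$$\{kh-\eta h\le V<kh\le V'<kh+\eta h\}$$
has probability at least $ch$, with $c$ independent of $\rho$. Since $nh\gg d\ell$, (D1) places at least $cnh/2$ observations in it.

These sets are disjoint, and on each of them $s(V')-s(V)\ge\lambda_0h/2$. Hence $|s(V)-s(V')|^2\gtrsim nh^2$. Sudakov's inequality and Gaussian concentration show that, w.h.p., one of the chosen points has $\langle\varepsilon',s(V^\delta)\rangle\ge c'\rho d$. Fixing $\rho$ small enough gives
$$\max_\delta\Big\{D'(\delta)-\frac{nI}2|\delta-\tilde\delta|^2\Big\}\ge(c'\rho-C\rho^2)d=:c_1d>0 .$$

**Step 3: Conclusion.** Write $\hat\alpha=\alpha(\hat\delta)$ and $\hat\rho=|\hat\delta-\tilde\delta|/r$. By (11), Step 2 and Lemma C.1,
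$$C\hat\rho^{2/3}-I\hat\rho^2/2\ge c_1-o(1).$$
So $\hat\rho$ is bounded above and away from zero. Since $\hat\alpha-\alpha_0=\hat\delta+o(r)$, the first assertion follows. The failure probability is $O(n^{-2})$, which gives the upper bound on the risk.

The equivariant version of an LSE is again an LSE. Applying (4) to it gives the lower bound. ∎

**Lemma C.1.** W.h.p., uniformly over tie-free $|\delta|\le r_0$,
$$D'(\delta)\le Cd\big(|\delta-\tilde\delta|/r\big)^{2/3}+o(d).$$

*Proof.* Write $s=g-\psi$ as a function. By (5), it suffices to consider links with $|s(V^\delta)|\lessapprox\sqrt d$. Define $u_*>0$ now by $\varphi(u_*)=r^{3/2}$.

**Step 1: Tails.** We show that the observations with $|V_i^\delta|\ge u_*$ contribute at most $o(d)$. Put $w=r^{3/4}$. By (D2), only $\tilde O(dr^{1/2})$ observations have $|V_i^\delta-U_i|>w$. By (D4), only $\tilde O(dr^{1/4})$ have $\big||U_i|-u_*\big|\le w$. Each contributes at most $\varepsilon_i'^2/2\lesssim\ell$, so we discard them.

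For the remaining observations, clipping $g$ to $[-C\sqrt\ell,C\sqrt\ell]$ can only improve the objective. By monotonicity and (D4), the sum over the remaining tail observations satisfies
$$\sum_i|g(V_i^\delta)-g(U_i)|\lesssim\sqrt\ell\,\sup_v\#\{i:|U_i|\ge u_*,\ |U_i-v|\le w\}\lessapprox dr^{1/4}.$$
The same bound holds for $\psi$.

Up to $\tilde O(dr^{1/4})$, the tail contribution is therefore at most $\sum_{|U_i|\ge u_*}(\varepsilon_i's(U_i)-s(U_i)^2/2)$. This involves a single ordering, so Lemma D.2 bounds it by $\tilde O(n^{1/3})$.

**Step 2: Central Norms and Increments.** Suppose $s(v)=a>0$ for some $|v|\le u_*$, and put $a'=\min(a,1/\ell)$. Then $s\ge a'/2$ on $[v,v+a'/(2L)]$. If $a'\ge r^{1/6}$, (D1) puts at least $cna'r^{3/2}$ observations in this interval. Hence $a'^3nr^{3/2}\lessapprox d$. Negative values are treated by looking to the left. Thus $|s|\lessapprox r^{1/6}$ on $[-u_*,u_*]$.

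Replace $s$ by $s\mathbf 1_{(-u_*,u_*)}$. Let $\mathcal S$ be the class of all such truncated functions obeying this uniform bound. Write $\|s\|^2=\int s^2\varphi$ and $F=s|s|$.

Because $ds\ge-L\,dv$ inside the interval, the negative part of $dF$ is at most $2L|s|\,dv$, apart from two endpoint atoms of size $\tilde O(r^{1/3})$. Use $|dF|=dF+2(dF)^-$ and integrate by parts to obtain
$$\int|dF|\lessapprox r^{1/6},\qquad \int\varphi\,|dF|\lesssim\|s\|+r^{3/2}. \tag{12}$$

Apply (D1) to each component interval of the level sets of $s^2$. The integral over levels of the number of components is at most $\int|dF|$. Therefore
$$\tfrac n2\|s\|^2-\tilde O(dr^{1/6})\le|s(V^\delta)|^2\le2n\|s\|^2+\tilde O(dr^{1/6}).$$
In particular, only functions with $\|s\|\lessapprox r$ matter.

Next, use $(x-y)^2\le2\big|x|x|-y|y|\big|$ and integrate the crossing count (15) against $|dF|$. By (12),
$$|s(V^\delta)-s(V^{\delta'})|^2\lesssim n|\delta-\delta'|\,\|s\|+\tilde O(dr^{1/6}). \tag{13}$$

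**Step 3: Chaining.** Fix dyadic $\rho,\varsigma$ between $1/n$ and $\ell^C$. Put
$$Z_\delta=\sup\{\langle\varepsilon',s(V^\delta)\rangle:s\in\mathcal S,\ \|s\|\le\varsigma r\}.$$
For fixed $\delta$, Lemma D.2 bounds $Z_\delta$ by $\tilde O(n^{1/6}\sqrt d)$ w.h.p. It gives the same bound on the mean of $\sup_s\langle\varepsilon',s(V^\delta)-s(V^{\delta'})\rangle$. This supremum dominates $Z_\delta-Z_{\delta'}$, and (13) bounds its variance parameter in Gaussian concentration.

Take nets of $\{\delta\in\mathcal N:|\delta-\tilde\delta|\le\rho r\}$ with meshes $t_k=2^{1-k}\rho r$ and log-cardinalities $O(dk)$. Stop after $O(\ell)$ steps, when $t_k\le1/n$, and make one final step to the points of $\mathcal N$. W.h.p., all increments at step $k$ are at most
$$C\sqrt{dk\cdot nt_k\varsigma r}+\tilde O\big(dr^{1/12}+n^{1/6}\sqrt d\big).$$
The final step is covered by the second term. Summing gives $\max_\delta Z_\delta\le Cd\sqrt{\rho\varsigma}+o(d)$, simultaneously for all the dyadic pairs.

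If $\|s\|>\varsigma r/2$, the quadratic penalty is at least $d\varsigma^2/16-o(d)$. Finally, $\sup_\varsigma(C\sqrt{\rho\varsigma}-\varsigma^2/16)\lesssim\rho^{2/3}$. Adding the tails proves the lemma. ∎

*Proof of Theorem 4.2.* The true link satisfies the constraint. Steps 1 and 2 of the proof of Lemma 2.5 therefore apply to $(\check\alpha,\check g)$. Write $\check\alpha=\alpha(\check\delta)$. By continuity of $\check g$, we may assume that $\check\delta$ is tie-free.

Repeat the proof of Lemma C.1 for the constrained links. Refine $\mathcal N$ so that each part also determines the set $\{i:|V_i^\delta|<u_*\}$, which keeps $\log|\mathcal N|\lesssim d\ell$. On the central interval, $|s|\lessapprox r^{1/6}$ and $s'$ is Lipschitz, so Taylor's theorem gives $|s'|\lessapprox r^{1/12}$. In particular, passing to $\mathcal N$ changes the central objective by $o(1)$.

Now $|dF|=2|ss'|\,dv$ inside the interval. The term $\|s\|$ in (12) and (13) thus gains a factor $\tilde O(r^{1/12})$. The chaining bound becomes $o(d)$ on the whole ball.

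Using (6) and (7), compare $(\check\alpha,\check g)$ with $(\alpha(\tilde\delta),\psi)$. This gives $n|\check\delta-\tilde\delta|^2=o(d)$ w.h.p. Since $\mathbb E|\tilde\delta|^2=\mathcal R_*$, the theorem follows. ∎

## D Proof of Auxiliary Results

For $E\subset\mathbb R^{d+1}$, let $\#E$ count the covariates in $E$, and let $P(E)$ be its Gaussian probability.

**Lemma D.1 (Regular Design).** W.h.p., the following properties hold.

- **(D1)** $|\sqrt{\#E}-\sqrt{nP(E)}|\lesssim\sqrt{d\ell}$ for every intersection $E$ of at most six half-spaces.
- **(D2)** For every unit $\beta$, $\sum_i(\beta^\top X_i)^2\le4n$ and $\sum_i(\beta^\top X_i)^2\mathbf 1\{|\beta^\top X_i|>\ell\}\lesssim d$. Also, $\max_i|U_i|\lesssim\sqrt\ell$.
- **(D3)** $\|\mathbf G^\top\mathbf G-nI\,\mathrm{Id}\|\lesssim\sqrt{nd\ell}$.
- **(D4)** $\#\{U_i\in E\}\lesssim n\mathbb P(U_1\in E)+\ell$ for every interval $E$.

Consequently, for every slab or half-space $E$ and every unit $\beta$,
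$$\Big|\sum_{X_i\in E}\overline{\beta^\top X_i}-n\mathbb E\big[\overline{\beta^\top X}\,\mathbf 1_E\big]\Big|\lessapprox\sqrt{d\,\#E}+d. \tag{14}$$
For all $v$ and $|\delta|,|\delta'|\le1/2$,
$$\#\{i:v\text{ lies between }V_i^\delta\text{ and }V_i^{\delta'}\}\lesssim n|\delta-\delta'|\varphi(v)+d\ell. \tag{15}$$

*Proof.* (D1) and (D4) are the relative Vapnik–Chervonenkis inequalities for classes of dimension $O(d)$ and $O(1)$ (Boucheron et al., 2005, Theorem 5.1). (D3) is the standard sample covariance bound for sub-Gaussian rows. The first and last claims of (D2) are standard Gaussian bounds.

For the middle claim, a union bound shows that every $k$-row submatrix of the design has norm at most $\sqrt{d+1}+C\sqrt{k\ell}$. If $k$ projections exceed $\ell$ in absolute value and their squares sum to $\Sigma$, then $k\ell^2\le\Sigma\le2(d+1)+C'k\ell$. Hence $\Sigma\le4(d+1)$.

For (14), write $\bar w=\int_0^\ell(\mathbf 1\{w>x\}-\mathbf 1\{w<-x\})\,dx$ and apply (D1).

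For (15), rotate $\alpha(\delta)$ to $\alpha(\delta')$ along a great circle. By Rice's formula, the expected number of crossings of $v$ is the angle times $\sqrt{2/\pi}\,\varphi(v)$. This bounds the probability of the event, and (D1) bounds its count. ∎

**Lemma D.2.** Let $k\le n$, and let $\mu\in\mathbb R^k$ be nondecreasing with range $\tilde O(1)$. Suppose that every sum of $j$ consecutive coordinates of $z$ has absolute value at most $\Theta\sqrt j$. If $\mu+s$ is nondecreasing, then for every integer $q\ge1$,
$$|\langle z,s\rangle|\lessapprox\Theta\sqrt q\,\big(|s|+\sqrt k/q\big).$$
For standard Gaussian $z$, the smallest such $\Theta$ is $O(\sqrt\ell)$ in mean and w.h.p. Taking $q=\lceil k^{1/3}\rceil$ then gives the bound $\tilde O(k^{1/6}|s|+k^{1/3})$.

*Proof.* The level sets of a monotone vector $w$ are intervals. Write $|w|_{(j)}$ for its absolute coordinates in decreasing order. Then
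$$|\langle z,w\rangle|\le2\Theta\sum_j|w|_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\lesssim\Theta\sqrt\ell\,|w| .$$
Split the coordinates into at most $q$ intervals, on each of which $\mu$ is within $\tilde O(1/q)$ of a constant $a$. On each interval, $s=(\mu+s-a)-(\mu-a)$ is a difference of monotone vectors. Apply the displayed bound and sum by Cauchy–Schwarz. The Gaussian assertion follows from a union bound over intervals. ∎

**Lemma D.3.** Let $\xi_k\in\mathbb R^p$ be centered functions of independent variables, with $\|\xi_k\|_\infty\le\tau_k$. Suppose they use disjoint variables when their indices differ by more than $20$. Let $\Gamma$ be centered Gaussian with the covariance of $W=\sum_k\xi_k$. For $a\in\mathbb R^p$, $\beta\ge1$, and $f$ with three bounded derivatives,
$$\big|\mathbb Ef\big(\max_j(W_j+a_j)\big)-\mathbb Ef\big(\max_j(\Gamma_j+a_j)\big)\big|\le C_f\Big(\frac{\log p}\beta+\beta^2\sum_k\tau_k^3\Big).$$

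*Proof.* Replace the maximum by $\beta^{-1}\log\sum_je^{\beta(x_j+a_j)}$, at a cost of $\log p/\beta$. Let $F$ be its composition with $f$. The absolute third partial derivatives of $F$ sum to at most $C_f\beta^2$.

Take $\Gamma$ independent of $W$, and put $Z_t=\sqrt t\,W+\sqrt{1-t}\,\Gamma$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(Z_t)=\frac1{2\sqrt t}\sum_k\mathbb E\langle\xi_k,\nabla F(Z_t)\rangle-\frac12\big\langle\mathrm{Cov}(W),\mathbb E\nabla^2F(Z_t)\big\rangle .$$

Let $\eta_k$ and $\eta_k'$ sum the vectors whose indices are within $20$ and $40$ of $k$, respectively. Expand the gradient about $Z_t-\sqrt t\,\eta_k$. The constant term has mean zero. In the linear term, move the Hessian to $Z_t-\sqrt t\,\eta_k'$, factor the expectation by independence, and move it back to $Z_t$.

Since $\sum_k\mathbb E\xi_k\eta_k^\top=\mathrm{Cov}(W)$, the second-order terms cancel. The remainders total $O(C_f\beta^2\sum_k\tau_k^3)$. ∎

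**Lemma D.4.** Let $\mathbb B$ be the centered Gaussian field on $\mathbb R^d$ with $\mathbb B(0)=0$ and $\mathbb E(\mathbb B(h)-\mathbb B(h'))^2=|h-h'|$. Its expected modulus of continuity at scale $\eta\le1/2$ on the unit ball is $O(\sqrt{d\eta\log(1/\eta)})$. Moreover,
$$\lim_{d\to\infty}d^{-1/2}\,\mathbb E\max_{|h|\le1}\mathbb B(h)=(27/2)^{1/4}.$$

*Proof.* The modulus bound is Dudley's entropy estimate. Together with scaling, Gaussian concentration and a finite grid of radii, it reduces the second claim to the unit sphere.

On the sphere, apart from a common centered variable, $\mathbb B$ has covariance $\xi(h^\top h')$, where $\xi(q)=(1-\sqrt{1-q})/\sqrt2$. This power series has nonnegative coefficients.

We use the following theorem (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. The expected maximum of the centered Gaussian field on the unit sphere with covariance $\xi(h^\top h')$, divided by $\sqrt d$, converges to
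$$\inf_f\mathcal P_\xi(f),\qquad \mathcal P_\xi(f)=\frac12\Big[\xi'(0)f(0)+\int_0^1\Big(\xi''f+\frac1f\Big)\Big].$$
The infimum is over nonnegative, nonincreasing, concave functions. By rotation invariance, the linear term of $\xi$ corresponds to the external field in those papers.

The formula extends to our $\xi$. Let $\xi_K$ be its degree-$K$ truncation. The remainder field has increment variance at most $\min\{|h-h'|,\,4(\xi(1)-\xi_K(1))\}$. By Dudley's bound, its expected maximum divided by $\sqrt d$ tends to zero as $K\to\infty$, uniformly in $d$.

Also, $\mathcal P_{\xi_K}\uparrow\mathcal P_\xi$, and near-minimizers are uniformly bounded because $\xi'(0)>0$. Helly's theorem and Fatou's lemma show that the infima converge.

Finally, $\xi''(q)=32^{-1/2}(1-q)^{-3/2}$ and $\xi'(2/3)=\frac23\xi''(2/3)$. The function $f_*(q)=\xi''(\max\{q,2/3\})^{-1/2}$ is admissible. For any admissible $f$, use $1/f\ge2/f_*-f/f_*^2$ and $f\le f(0)$ to obtain
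$$2\mathcal P_\xi(f)\ge2\int_0^1\frac1{f_*}+f(0)\Big[\xi'(\tfrac23)-\tfrac23\xi''(\tfrac23)\Big]=2\int_0^1\frac1{f_*}.$$
Equality holds at $f_*$. The limit is therefore
$$32^{-1/4}\Big(\tfrac23\,3^{3/4}+4\cdot3^{-1/4}\Big)=(27/2)^{1/4}.$$
∎
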